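\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}{Conjecture}[section]
\newtheorem*{theorem*}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\poly}{\mathsf{poly}}

\title{Trapdoored Matrices from LPN by Repeated Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trapdoored matrix looks uniformly random, but comes with a secret circuit that multiplies it by any vector quickly. Vaikuntanathan and Zamir built such matrices from the learning parity with noise (LPN) assumption, using a branching recursion. We give a simpler construction and proof. Start from a random matrix of dimension about $\sqrt n$, and repeatedly double the dimension by the rule $X\mapsto L(XR+E)+E'$, where $L,R,E,E'$ are random sparse matrices.

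Suppose that LPN over a finite field, with dimension $k$, $4k$ samples and noise rate $t(k)/k$, is hard for polynomial time, where $t\ge1$ is nondecreasing. Then the resulting $n\times n$ matrix is pseudorandom and can be applied in $O(n\cdot t(n))$ operations. Thus polynomial hardness at rate $k^{-1+\epsilon}$ gives time $O(n^{1+\epsilon})$, and polynomial hardness at rate $(\log k)^c/k$ gives time $O(n\log^c n)$.
\end{abstract}

\section{Introduction}

Many algorithms spend most of their time multiplying by a random matrix. Vaikuntanathan and Zamir~\cite{VZ} observed that cryptography can remove this cost. If a matrix is pseudorandom, no efficient algorithm behaves noticeably differently on it than on a random one. If it also has a small secret circuit, the algorithm can use that circuit for every multiplication. Such \emph{trapdoored matrices} were introduced independently by Braverman and Newman~\cite{BN}, for delegating linear algebra.

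The main construction of~\cite[Theorem~3.1]{VZ} is based on LPN. Its stated running time is $n^{1+\epsilon}$ under polynomial hardness, and $n\cdot\poly(\log n)$ under subexponential hardness. The matrix has the form $AB+E$, where $E$ is sparse and both $A$ and $B$ are tiled by smaller trapdoored matrices. Analyzing it means unrolling a branching recursion over dimensions $n^{(1-\epsilon)^i}$, tuning the noise against $\epsilon$, and choosing a different stopping point for each assumption.

In this work, we obtain both running times from a recursion that does not branch. Its cost is a geometric series, and its security is a chain of identical hybrid steps.

\subsection{Our Results}\label{sec:results}

\begin{theorem*}[Section~\ref{sec:construction}]
Let $t\ge 1$ be nondecreasing. Assume that LPN over a finite field $\F$, with dimension $k$, $4k$ samples and noise rate $t(k)/k$, is polynomially hard. Then there are $n\times n$ trapdoored matrices over $\F$ with multiplication time $O(n\cdot t(n))$.
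\end{theorem*}

The choice $t(k)=k^\epsilon$ gives time $O(n^{1+\epsilon})$. The choice $t(k)=(\log k)^c$, for a constant $c>1$, gives time $O(n\log^c n)$. Both choices are instances of the polynomial LPN conjecture of~\cite[Conjecture~3.1]{VZ}, and the second is the noise rate of the base construction there. At that rate, then, the quasilinear bound needs no subexponential hardness. It follows in particular from hardness that is subexponential in the noise weight $t$ (Conjecture~\ref{conj:subexp}).

\paragraph{On the Noise Rate.}
The theorem of~\cite{VZ} does not name a noise rate, and the rate matters. The subexponential conjecture there is motivated for rates $k^{-\beta}$ with $\beta<1$ fixed. If only such rates are allowed, we obtain $O(n^{2-\beta})$, and we do \emph{not} prove a bound of $n\cdot\poly(\log n)$. Neither does the argument in~\cite{VZ}. That algorithm multiplies directly by an $n\times n$ noise matrix, which at rate $p$ has $pn^2$ nonzero entries in expectation. It is therefore quasilinear only when $p\le\poly(\log n)/n$, which is the regime we use. At each rate above, our total cost is within a constant factor of this one term of its cost.

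\paragraph{A Bird's Eye View of the Proof.}
The recursion for $AB+E$ branches because both $A$ and $B$ are dense. But the columns of $B$ are LPN secrets, and LPN stays hard when its secrets are as sparse as its noise. So if $X$ is a random $k\times k$ matrix and $R,E$ are sparse $k\times2k$ matrices, then $XR+E$ is pseudorandom. This doubles the number of columns. Doing the same on the left doubles the number of rows. The result is a pseudorandom $2k\times2k$ matrix that can be applied with \emph{one} multiplication by $X$ and some sparse work. We now iterate. Since $X$ is never copied, we can afford to start from a dense matrix of dimension about $\sqrt n$. All LPN dimensions are then polynomially related to $n$, which is why polynomial hardness suffices.

\subsection{Related Work}

The use of LPN as ``low rank plus sparse'', and the idea of recursing on it, are due to~\cite{VZ,BN}. Changing the dimension by a constant factor at each level appears in~\cite{BN}, where each level has its own dense random matrix. The reduction to secrets drawn from the noise distribution is due to Applebaum, Cash, Peikert and Sahai~\cite{ACPS}. We include its short proof.

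The closest construction is that of Benhamouda et al.~\cite{BCH}; see also~\cite[Lemma~2.6]{HL}. It takes the matrix $CR+E$, with $R,E$ sparse and $C$ a random circulant, and achieves quasilinear time under ring-LPN. Half of our doubling step is this formula with the previous level's matrix in place of $C$. What we add is the two-sided iteration, which needs neither a ring assumption nor fast polynomial multiplication. To our knowledge, this iteration has not appeared before.

Hhan and Lee~\cite{HL} obtain fast multiplication by the inverse as well, under ring-LPN. Braverman, Jain and Newman~\cite{BJN} study a candidate based on transvection walks, whose pseudorandomness is a separate conjecture.

\section{Trapdoored Matrices}

We follow the definitions of~\cite{VZ}. Throughout, $\F$ is a finite field, the cost of a circuit is its number of field operations, and $n$ and $k$ are sufficiently large. We write $U_k$ for a uniform matrix in $\F^{k\times k}$. We write $X\approx Y$ if every probabilistic polynomial-time algorithm has negligible advantage in distinguishing $X$ from $Y$.

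\begin{definition}[Trapdoored Matrices]
A family of $n\times n$ \emph{trapdoored matrices with multiplication time $T(n)$} is a polynomial-time samplable distribution on pairs $(M,C)$, with $M\in\F^{n\times n}$ and $C$ a circuit, such that:
\begin{itemize}
\item (Correctness) for every sampled pair and every $v\in\F^n$, we have $C(v)=Mv$;
\item (Efficiency) every sampled circuit has cost at most $T(n)$;
\item (Indistinguishability) $M\approx U_n$.
\end{itemize}
\end{definition}

\section{Trapdoored Matrices from the LPN Assumption}

\subsection{The LPN Assumption}

Let $\Bin(p)$ be the distribution on $\F$ that is $0$ with probability $1-p$, and otherwise a uniform nonzero element. Fix a nondecreasing function $t$ with $1\le t(k)\le k$, and put $p=p(k)=t(k)/k$. As usual, we assume that $\Bin(p)$ can be sampled in time $\poly(k)$. We need the LPN assumption~\cite{BFKL,Ale} only with linearly many samples.

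\begin{conjecture}[LPN at rate $t(k)/k$]\label{conj:lpn}
For independent $A\gets\F^{4k\times k}$, $x\gets\F^k$, $e\gets\Bin(p)^{4k}$ and $u\gets\F^{4k}$,
\[
(A,\,Ax+e)\approx(A,\,u).
\]
\end{conjecture}

Guessing $k$ noiseless equations takes about $e^{t(k)}$ trials at low rates, so the conjecture is made only for $t(k)=\omega(\log k)$. The natural quantitative version measures hardness in terms of $t$. It is formulated in this way, for ring-LPN, in~\cite[Conjecture~2.5]{HL}.

\begin{conjecture}[LPN, subexponential in the noise weight]\label{conj:subexp}
There is a constant $\alpha>0$ such that, whenever $(\log k)^2\le t(k)\le k/4$, algorithms running in time $2^{t(k)^\alpha}$ distinguish the two distributions above with advantage at most $2^{-t(k)^\alpha}$, for all large $k$.
\end{conjecture}

Our reductions use $O(\log k)$ bits of advice, namely the value of $n$ and the index of a hybrid. This is harmless even if LPN is assumed hard only for uniform algorithms. Both LPN distributions are samplable, so an algorithm can estimate the advantage of each of the $\poly(k)$ advice strings to inverse-polynomial accuracy, and use the best one. We therefore allow such advice in $\approx$.

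\subsection{Construction from LPN}\label{sec:construction}

\begin{theorem}\label{thm:main}
If Conjecture~\ref{conj:lpn} holds over $\F$ at rate $t(k)/k$, then there are $n\times n$ trapdoored matrices over $\F$ with multiplication time $O(n\cdot t(n))$.
\end{theorem}

We assume this hypothesis until the end of the proof. When working in dimension $k$, a \emph{noise matrix} (or vector) is one with independent $\Bin(p(k))$ entries. All random choices are independent unless stated otherwise.

\paragraph{The Doubling Step.}
We begin with the standard fact that the secret may be taken to be noise.

\begin{lemma}[\cite{ACPS}]\label{lem:sparse}
Let $A\in\F^{2k\times k}$ be uniform, and let $S\in\F^{k\times2k}$ and $E\in\F^{2k\times2k}$ be noise matrices. Then $AS+E\approx U_{2k}$.
\end{lemma}

\begin{proof}
Take an LPN challenge with $4k$ equations. By a union bound over kernel vectors, the first $2k$ coefficient rows have rank $k$ except with probability $|\F|^k\cdot|\F|^{-2k}\le2^{-k}$. Looking only at the coefficients, select $k$ of these equations whose rows are linearly independent, and call them $(A_1,b_1)$. Call the last $2k$ equations $(A_2,b_2)$. Set
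\[
A=-A_2A_1^{-1},\qquad b=b_2+Ab_1 .
\]
The matrix $A$ is uniform, because $A_2$ is uniform and independent of $A_1$. If $b_i=A_ix+e_i$ for $i=1,2$, then $x$ cancels and $b=Ae_1+e_2$, where $e_1,e_2$ are noise vectors independent of $A$ and of each other. If the challenge is uniform, then $b_2$ makes $b$ uniform and independent of $A$.

So one column of $AS+E$ is indistinguishable from uniform, even given $A$. Anyone who knows $A$ can sample the other columns. Replacing the $2k$ columns by uniform ones, one at a time, proves the lemma.
\end{proof}

For $X\in\F^{k\times k}$, define the random $2k\times2k$ matrix
\begin{equation}\label{eq:double}
G_k(X)=L\,(XR+E)+E',
\end{equation}
where $R,E\in\F^{k\times2k}$, $L\in\F^{2k\times k}$ and $E'\in\F^{2k\times2k}$ are fresh noise matrices.

\begin{lemma}\label{lem:double}
$G_k(U_k)\approx U_{2k}$.
\end{lemma}

\begin{proof}
The matrix $U_kR+E$ is distributed as the top $k$ rows of the matrix in Lemma~\ref{lem:sparse}. Hence $G_k(U_k)\approx LY+E'$ for a uniform $Y\in\F^{k\times2k}$. The transpose $Y^{\top}L^{\top}+E'^{\top}$ is distributed exactly as the matrix in Lemma~\ref{lem:sparse}. Hence $LY+E'\approx U_{2k}$.
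\end{proof}

\paragraph{The Recursion.}
Let $K$ and $N$ be the powers of two with $\sqrt n/2<K\le\sqrt n$ and $n\le N<2n$. Sample
\[
M_K=U_K,\qquad M_{2k}=G_k(M_k)\quad\text{for }k=K,2K,\dots,N/2 .
\]
The output $M$ is the top-left $n\times n$ block of $M_N$. The trapdoor consists of $M_K$ and all the noise matrices. Sampling clearly takes polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness and efficiency.} The circuit pads its input with zeros, applies $M_N$ by the rule
\[
M_{2k}\,v=L\big(M_k(Rv)+Ev\big)+E'v,
\]
and keeps the first $n$ coordinates. Each level makes one call to the level below, and $M_K$ is applied directly. The cost is therefore $O(K^2+N+w)=O(n+w)$, where $w$ is the total number of nonzero entries in the noise matrices. The four noise matrices of level $k$ have $10k^2$ entries in all, so
\[
\mathbb{E}[w]=\sum_{k=K,2K,\dots,N/2}10\,k\,t(k)\;\le\;20\,n\,t(n).
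\]
By the Chernoff bound, $w>40\,n\,t(n)$ with probability at most $e^{-n}$. In that event we output the zero matrix and its trivial circuit instead, which changes the distribution negligibly. Every sampled circuit now has cost $O(n\cdot t(n))$.

\emph{Indistinguishability.} For $k=K,2K,\dots,N$, let $H_k$ be the matrix obtained by starting the recursion from $U_k$ and running it up to dimension $N$. Then $H_K$ is distributed as $M_N$, and $H_N=U_N$. The neighbors $H_k$ and $H_{2k}$ arise by applying the same $\poly(n)$-time randomized procedure to $G_k(U_k)$ and to $U_{2k}$, respectively.

Suppose an efficient algorithm distinguishes $M_N$ from $U_N$ with advantage $1/\poly(n)$ for infinitely many $n$. For each such $n$, it distinguishes one of the at most $\log_2N$ neighboring pairs $H_k,H_{2k}$ with advantage $1/\poly(n)$. Since $n<4k^2$, we get a $\poly(k)$-time distinguisher between $G_k(U_k)$ and $U_{2k}$ with advantage $1/\poly(k)$, for infinitely many $k$. This contradicts Lemma~\ref{lem:double}. Hence $M_N\approx U_N$, and so $M\approx U_n$.
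\end{proof}

\begin{corollary}\label{cor:times}
There are $n\times n$ trapdoored matrices over $\F$ with multiplication time
\begin{enumerate}
\item $O(n^{1+\epsilon})$, for any constant $0<\epsilon<1$ such that LPN over $\F$ is polynomially hard at rate $k^{-1+\epsilon}$;
\item $O(n\log^cn)$, for any constant $c>1$ such that LPN over $\F$ is polynomially hard at rate $(\log k)^c/k$;
\item $n\cdot\poly(\log n)$, if Conjecture~\ref{conj:subexp} holds over $\F$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two items are Theorem~\ref{thm:main} with $t(k)=k^\epsilon$ and $t(k)=(\log k)^c$. For the third, take $t(k)=(\log k)^c$ with $c>\max(2,1/\alpha)$. Then $2^{t(k)^\alpha}$ is superpolynomial in $k$, so the second item applies.
\end{proof}

\paragraph{Left and Right Multiplication.}
Transposing~\eqref{eq:double} gives $M_{2k}^{\top}=(R^{\top}M_k^{\top}+E^{\top})L^{\top}+E'^{\top}$. So $M^{\top}$ can also be applied with one recursive call per level, within the same time bound. In particular, any $n\times n$ matrix can be multiplied by $M$, on either side, in time $O(n^2\,t(n))$.

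\section{Summary, Discussion and Open Problems}

Once the LPN secret is sparse, only the coefficient matrix has to be generated recursively. A chain of doubling steps then turns polynomial hardness at rate $t(k)/k$ into multiplication time $O(n\cdot t(n))$, for every nondecreasing $t\ge1$.

We leave open whether time $n\cdot\poly(\log n)$ can be based on subexponential LPN at rates $k^{-\beta}$ with $\beta<1$ fixed (see Section~\ref{sec:results}). If polynomial hardness holds for \emph{every} such $\beta$, our construction does give time $n^{1+o(1)}$ against uniform distinguishers, with a sampler that takes advice. To see this, enumerate the polynomial-time distinguishers, and let $\mathcal D_j$ be our distribution for $t(k)=k^{1/j}$. Choose $n_2<n_3<\cdots$ so that, for all $n\ge n_j$, the first $j$ distinguishers have advantage at most $n^{-j}$ against $\mathcal D_j$. Then use $\mathcal D_j$ when $n_j\le n<n_{j+1}$, with $j$ as the advice. Reaching quasilinear time at these rates seems to require a faster way to multiply by the noise matrices themselves.

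\end{document}
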